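# A robust Kolmogorov–Szegő theorem for input-delayed discrete-time systems with small time-varying uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a stationary Gaussian input disturbance can be rejected in an input-delayed plant with time-varying norm-bounded uncertainties of small size $\lambda$. The plant may be multivariable, unstable and non-minimum phase, subject to stabilizability, detectability and rank conditions. The least worst-case root-mean-square state, over all causal controllers, is shown to be a fixed point of a Wiener prediction error. This holds up to constant factors, in the error and in $\lambda$, that depend only on the plant and the delay. Linear predictor feedback is optimal in this sense, and so is a single adaptive controller that knows neither the spectrum nor $\lambda$. Exact mean-square rejection is possible if and only if the spectral measure is singular. For single-input single-output plants and flat low-pass spectra, the exact order of the error is obtained. With bandwidth $\beta<\pi$, delay $d$ and a minimum-phase plant of relative degree one, it is $\lambda^{\pi/\beta-1}(\log\frac1\lambda)^{\pi d/\beta}$. Non-minimum-phase zeros can change the power of $\lambda$.

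## 1 Introduction

An input delay can be compensated by feeding back a prediction of the state (Smith, 1957; Artstein, 1982). When an unknown disturbance is present, it must be predicted too, and a sequence of schemes does so with increasing accuracy (Léchappé et al., 2015; Castillo & García, 2021).

Lima et al. (2021) estimate the first $r$ differences of the disturbance and extrapolate them by Newton's series. They cancel polynomials in the nominal plant, and suggest that a larger $r$ may tighten their bounds for sinusoids. Separately, they design the loop to tolerate time-varying uncertainties of size $\lambda$. This raises the question studied here: how much attenuation can *any* predictor deliver if it must also tolerate the uncertainties?

With an exact model, predictability is classical. By the Kolmogorov–Szegő theorem, a scalar Gaussian disturbance with spectral density $f$ is perfectly predictable if and only if $\int\log f=-\infty$. This covers every band-limited disturbance, and the entropy bounds for causal controllers of Fang and Zhu (2020) then vanish. Trade-offs for linear loops follow from the Bode and Poisson integrals (Freudenberg & Looze, 1985), which have nonlinear and information-theoretic counterparts (Shamma, 1991; Martins et al., 2007).

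These results do not give the optimum under memoryless uncertainties. Such uncertainties vanish whenever the signal they multiply does, so a nonlinear controller may obtain very accurate measurements. Optimal linear compensation of multiplicative noise is well understood (De Koning, 1992), but nonlinear control can do strictly better even for a scalar plant (Ding et al., 2016).

Adaptive schemes cancel or attenuate finitely many sinusoids, with input delay (Basturk & Krstic, 2015), with unmodelled dynamics (Jafari & Ioannou, 2016), or, for a known plant, without a bound on their number (Li & Weiss, 2026).

We take the plant of Lima et al. (2021), with small $\lambda$, the structural conditions of Assumption 1 and a stationary Gaussian disturbance. The contributions are:

i) matching upper and lower bounds on the error over all causal controllers, for every spectral measure, up to constant factors in the error and in $\lambda$ (Theorem 1);

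ii) one controller that attains the upper bound for all spectra and all small $\lambda$ at once (Theorem 1);

iii) the replacement of $\int\log f=-\infty$ by $f=0$ as the condition for exact rejection (Corollary 1);

iv) for one input and one output, the exact order of the error under flat low-pass disturbances, including the costs of the delay and of the zeros (Theorem 2).

The main work is the lower bound. It borrows from Ding et al. (2016) the idea of conditioning on the scale of the signal, and from Pfister (1981) the use of two opposite shifts. The upper bound uses fictitious noise, as in Doyle and Stein (1979). Its adaptive version uses online gradient descent (Zinkevich, 2003), in the spirit of Agarwal et al. (2019).

**Notation.** The Euclidean norm is $|\cdot|$, and $\|y\|_N^2=\sum_{k=0}^{N-1}|y(k)|^2$. For a random vector, $\|Y\|^2=\mathbb E|Y|^2$. The variable $z$ is the *backward* shift, so $T=\sum_iT_iz^i$ acts by $(Ty)(k)=\sum_iT_iy(k-i)$. Normalized length on the unit circle is $m$, the supremum norm there is $\|T\|_\infty$, and $\mathcal H^2,\mathcal H^\infty$ are the Hardy spaces of the disc. We put $\|T\|_\mu^2=\int\operatorname{tr}(T\,d\mu\,T^*)$, written $\|T\|_f$ if $d\mu=f\,dm$ and $\|T\|_2$ if $f=I$. The real matrix polynomials divisible by $z^d$ form the set $\mathcal P_d$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the plant matrices and $d$.

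## 2 Problem formulation

### 2.1 General view

Consider the plant

$$x(k+1)=Ax(k)+Be(k)+Ep(k),\qquad y(k)=Cx(k)+D_ww(k),\tag{1}$$

$$e(k)=u(k-d)+w(k),\qquad p(k)=\lambda\Omega(k)q(k),\qquad q(k)=F_Ax(k)+F_Be(k).\tag{2}$$

Here $y(k)\in\mathbb R^{m_y}$, the delay $d\ge1$ is known, and $u(k)=0$ for $k<0$. The unknown matrices $\Omega(k)\in\mathbb R^{l_1\times l_2}$ satisfy $\Omega(k)^\top\Omega(k)\preceq I$. Write $F=[F_A\ \ F_B]$.

**Assumption 1.**

(a) $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $B$ has full column rank.

(b) For $|z|=1$, the matrix $\begin{bmatrix}A-zI&B\\C&D_w\end{bmatrix}$ has full column rank and $\begin{bmatrix}A-zI&E\\C&0\end{bmatrix}$ has full row rank.

(c) $F_B$ has a left inverse $F_B^\ell$ such that $(A-BF_0,\,C-D_wF_0)$ is detectable, where $F_0=F_B^\ell F_A$.

The first condition in (b) extends the rank condition of Lima et al. (2021) from $z=1$ to all frequencies. The second says that no output is free from the uncertainties. Given (a), condition (c) holds if $F$ has full column rank. It also holds for pure actuator uncertainty, $F_A=0$ and $F_B=I$.

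**Assumption 2.** The disturbance is a zero-mean stationary Gaussian process, with $\mathbb E\,w(k)w(0)^\top=\int z^{-k}d\mu$. We write $d\mu=f\,dm+d\mu_s$, where $\mu_s$ is singular.

### 2.2 Performance index

A controller $\mathcal K$ is any sequence of measurable maps $u(k)=\mathcal K_k(y(0),\dots,y(k))$, possibly using an independent random seed. Define

$$J(\mathcal K,\lambda,\mu)=\sup_{x(0),\,\Omega}\ \limsup_{N\to\infty}\Big(\frac1N\mathbb E\|x\|_N^2\Big)^{1/2},\qquad J^*(\lambda,\mu)=\inf_{\mathcal K}J(\mathcal K,\lambda,\mu).\tag{3}$$

The supremum is over deterministic initial states and uncertainty sequences. The infimum over finite-dimensional linear time-invariant (LTI) controllers is denoted by $J^*_{\rm LTI}$.

Throughout, $0<\lambda\le\lambda_0$. The constant $\lambda_0\le1$ depends only on the plant and $d$, and will be decreased finitely many times.

## 3 Prediction scheme

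### 3.1 State observer

Fix $K$ and $L$ such that $A+BK$ and $A-LC$ are Schur, and run the observer

$$\bar x(k+1)=A\bar x(k)+Bu(k-d)+Lv(k),\qquad v=y-C\bar x,\qquad \bar x(0)=0.$$

Closed-loop signals are set to zero at negative times. The error $\xi=x-\bar x$ satisfies

$$\xi(k+1)=(A-LC)\xi(k)+(B-LD_w)w(k)+Ep(k),\qquad v=C\xi+D_ww.\tag{4}$$

The vector $\bar x_d(k)=A^{d-1}\bar x(k-d+1)+\sum_{i=1}^{d-1}A^{i-1}Bu(k-d-i)$ is known at time $k-d$. What remains to be predicted is

$$\zeta(k)=\begin{bmatrix}x(k)-\bar x_d(k)\\w(k)\end{bmatrix}=\begin{bmatrix}\xi(k)+\sum_{i=1}^{d-1}A^{i-1}Lv(k-i)\\w(k)\end{bmatrix}.\tag{5}$$

For a given controller and seed, $u(k)$ is by induction a function of $v(0),\dots,v(k)$. Hence there are measurable maps $\chi_k$ with

$$q(k)=F\zeta(k)+\chi_k\big(v(0),\dots,v(k-d)\big).\tag{6}$$

Apart from exponentially decaying responses to $x(0)$, we have $v=G_ww+G_pp$ and $\zeta=P_ww+P_pp$, where the four transfer matrices are stable and rational. By Assumption 1(b), on the unit circle $G_w$ has full column rank and $G_p$ has full row rank. Therefore

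$$H=P_w(G_w^*G_w)^{-1}G_w^*,\qquad H'=P_p-HG_p$$

are rational, with exponentially decaying two-sided expansions. Up to a decaying transient,

$$\zeta=Hv+H'p.\tag{7}$$

### 3.2 A reference prediction problem

For $\sigma>0$, the *reference model* is the stationary solution of (4) on $\mathbb Z$, with $\zeta$ given by the last expression in (5). In this model $w$ is Gaussian with spectral measure $f\,dm$, and $p$ is independent white Gaussian noise of covariance $\sigma^2I$.

Let $\mathcal N_t$ be the closed span of the components of $v(j)$, $j\le t$. Let $s(\sigma)$ be the root-mean-square error in predicting $\zeta(d)$ from $\mathcal N_0$:

$$s(\sigma)^2=\inf_{Q\in\mathcal P_d}\Big(\|P_w-QG_w\|_f^2+\sigma^2\|P_p-QG_p\|_2^2\Big).\tag{8}$$

Thus $s(\sigma)$ is nondecreasing and $s(\sigma)/\sigma$ is nonincreasing. Define

$$\Lambda_f(\lambda)=\sup\{t>0:\ s(\lambda t)\ge t\},\qquad\sup\emptyset=0.\tag{9}$$

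This function is nondecreasing, and the choice $Q=0$ shows that it is finite for $\lambda\le\lambda_0$. When positive, it is the error level $t$ that reproduces itself under a noise of size $\lambda t$.

## 4 Predictor analysis and design

### 4.1 Prediction error analysis

In the reference model, the spectral density of $v$ is integrable and bounded below by a fixed multiple of $\sigma^2I$. By the factorization theorem of Wiener and Masani (1957),

$$G_wfG_w^*+\sigma^2G_pG_p^*=\Phi\Phi^*,\qquad v=\Phi\nu.$$

Here $\Phi\in\mathcal H^2$ is outer with real coefficients, and $\nu$ is standard white noise whose past up to time $t$ spans $\mathcal N_t$. Moreover $\log|\det\Phi_0|^2=\int\log\det(\Phi\Phi^*)\,dm$, and $\Phi^{-1}\in\mathcal H^\infty$ with $\|\Phi^{-1}\|_\infty\lesssim1/\sigma$. Put

$$R=\sum_{i<d}(H\Phi)_iz^i.$$

**Lemma 1.** Write $s=s(\sigma)$. For some $\rho\in(0,1)$ depending only on the plant and $d$:

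1. $\big|\,\|R\|_2-s\,\big|\lesssim\sigma$.
2. $|R_i|\lesssim\rho^{|i|}\|R\|_2$ for all $i<d$.
3. $s\lesssim\|FR\|_2+\sigma$.
4. $s\gtrsim\sigma\exp\big(\frac1{2m_y}\int\log(1+\sigma^{-2}\operatorname{tr}f)\,dm\big)$.

**Proof.** The $d$-step prediction error of $Hv=H\Phi\nu$ is $R\nu$, and $\|(H'p)(k)\|\lesssim\sigma$. Item 1 follows from (7).

For item 2, let $b$ be a polynomial with all its roots in the open disc such that $bz^{-d}H\in\mathcal H^\infty$. The map $g\mapsto\sum_{i<d}(Hg)_iz^i$ vanishes on $b\mathcal H^2$. Its range on $\mathcal H^2$ is therefore spanned by the images of the polynomial vectors of degree less than $\deg b$. This is a fixed finite-dimensional space of exponentially decaying sequences, and it contains the columns of $R$. Equivalence of norms gives item 2.

For item 3, let a tilde denote the residual after projection on $\mathcal N_0$. Write $\tilde\zeta=\operatorname{col}(\tilde x,\tilde w)$ and $s_q=\|F\tilde\zeta(d)\|$. As in item 1, $s_q\lesssim\|FR\|_2+\sigma$. By stationarity, $\|F\tilde\zeta(j)\|\le s_q$ for $j\le d$. Equations (4) and (5) give

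$$\tilde x(j+1)=A\tilde x(j)+B\tilde w(j)+E\tilde p(j)\quad(j<d),\qquad C\tilde x(j)+D_w\tilde w(j)=0\quad(j\le0).$$

Substitute $\tilde w=F_B^\ell F\tilde\zeta-F_0\tilde x$. Then $\tilde x$ follows the detectable system of Assumption 1(c), with inputs of norm $\lesssim s_q+\sigma$ and, for $j\le0$, outputs of norm $\lesssim s_q$. Since $\|\tilde x(j)\|$ is bounded as $j\to-\infty$, a stabilizing output injection gives $\|\tilde x(0)\|\lesssim s_q+\sigma$. After $d$ more steps we obtain $s=\|\tilde\zeta(d)\|\lesssim s_q+\sigma$.

Finally, $\Phi_0\nu(1)=\tilde v(1)=[C\ \ D_w]\tilde\zeta(1)$, so $|\Phi_0|\lesssim s$. The rank conditions give $\det(\Phi\Phi^*)\gtrsim\sigma^{2m_y}(1+\sigma^{-2}\operatorname{tr}f)$. The formula for $\det\Phi_0$ now proves item 4. $\square$

### 4.2 Robust predictor design

The next lemma shows that the singular part of the spectrum can be removed without increasing the order of the predictor gain.

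**Lemma 2.** For every $\sigma>0$ there is $Q\in\mathcal P_d$, with rational coefficients, such that

$$\|Q\|_\infty\lesssim1+s(\sigma)/\sigma,\qquad\|P_w-QG_w\|_\mu\lesssim s(\sigma)+\sigma.$$

**Proof.** Let $Q_*=H-R\Phi^{-1}=(H\Phi-R)\Phi^{-1}$, which lies in $z^d\mathcal H^2$. By Lemma 1, both $Q_*$ and $H$ are bounded by a number $M\lesssim1+s/\sigma$. Also

$$\|P_w-Q_*G_w\|_f=\|R\Phi^{-1}G_w\|_f\le\|R\|_2.$$

Redefine $Q_*$ to equal $H$ on an $m$-null set carrying $\mu_s$, keeping it Borel and bounded by $M$ everywhere. Since $HG_w=P_w$, we now have $\|P_w-Q_*G_w\|_\mu\le\|R\|_2$.

It suffices to approximate each entry $g$ of $Q_*$ in $L^2(\vartheta)$, where $\vartheta=m+\operatorname{tr}\mu$, by polynomials $P\in z^d\mathbb C[z]$ with $\|P\|_\infty\le M$. Indeed, averaging $P(z)$ with $\overline{P(\bar z)}$ makes the coefficients real, and a small perturbation makes them rational.

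If such approximation were impossible, separation would give $\varphi\in L^2(\vartheta)$ with

$$\Big|\int P\varphi\,d\vartheta\Big|\le\|P\|_\infty\ \text{ for all }P\in z^d\mathbb C[z],\qquad\Big|\int g\varphi\,d\vartheta\Big|>M.$$

By the Hahn–Banach theorem, there is a measure $\tau$ of total variation at most one such that $\varphi\vartheta-\tau$ annihilates every $z^j$, $j\ge d$. The F. and M. Riesz theorem (Garnett, 1981) states that such an annihilating measure is absolutely continuous. It therefore annihilates $g$, which is $m$-almost everywhere the bounded limit of its Fejér means. Thus $|\int g\varphi\,d\vartheta|=|\int g\,d\tau|\le M$, a contradiction. $\square$

Let $\hat\zeta(k)$ be a prediction available at time $k-d$, and zero for $k<d$. We use the control law of Lima et al. (2021):

$$u(k-d)=K\hat x(k)-\hat w(k),\qquad\operatorname{col}(\hat x,\hat w)=\hat\zeta+\operatorname{col}(\bar x_d,0).\tag{10}$$

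**Proposition 1.** There is $c_1>0$, depending only on the plant and $d$, with the following property. If $Q\in\mathcal P_d$ and $\lambda(1+\|Q\|_\infty)\le c_1$, then the LTI controller (10) with $\hat\zeta=Qv$ gives, for all $w$, $\Omega$, $x(0)$ and $N$,

$$\|x\|_N\lesssim\|(P_w-QG_w)w\|_N+(1+\|Q\|_\infty)|x(0)|.$$

**Proof.** For any prediction, (10) gives $e=Kx+[-K\ \ I](\zeta-\hat\zeta)$. Since $A+BK$ is Schur and $|p|\le\lambda_0|q|$, for small $\lambda_0$ we have

$$\|x\|_N+\|q\|_N\lesssim\|\zeta-\hat\zeta\|_N+|x(0)|.\tag{11}$$

Furthermore,

$$\|\zeta-Qv\|_N\lesssim\|(P_w-QG_w)w\|_N+(1+\|Q\|_\infty)\big(\lambda\|q\|_N+|x(0)|\big).\tag{12}$$

Insert (12) in (11) and absorb the term in $\|q\|_N$. $\square$

### 4.3 Design for an unknown spectrum and an unknown uncertainty level

**Proposition 2.** After decreasing $c_1$ and $\lambda_0$, there is a deterministic controller $\mathcal K^\circ$, built from $A,B,C,D_w$ and $d$ alone, with the following property. Let $T_w=\sup_{k\ge0}|w(k)|/\log(k+2)$ be finite. Then, for every $Q\in\mathcal P_d$ with rational coefficients and $\lambda(1+\|Q\|_\infty)\le c_1$,

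$$\|x\|_N\lesssim\|(P_w-QG_w)w\|_N+e^{O(1+T_w)}\,o(\sqrt N).\tag{13}$$

The terms $O(\cdot)$ and $o(\cdot)$ may depend on $Q$ and $x(0)$, but not on $w$ or $\Omega$.

**Proof.** *Construction.* Enumerate all elements of $\mathcal P_d$ with rational coefficients as $Q^1,Q^2,\dots$. Let $\ell_k=\lceil\log^2(k+2)\rceil$, and let $\operatorname{sat}_k$ be the projection on the ball of radius $\ell_k$. Put

$$\hat\zeta_i(k)=\operatorname{sat}_k\big((Q^iv)(k)\big),\qquad\zeta^\circ(k)=\operatorname{sat}_k\Big(\sum_{|j|\le\ell_k}H_jv(k-j)\Big).$$

Let $S_n$ be the simplex of probability vectors on the first $\lceil\log(n+2)\rceil$ indices. On the block $n^2\le k<(n+1)^2$, apply (10) with $\hat\zeta=\sum_i\eta_{n,i}\hat\zeta_i$, where $\eta_n\in S_n$. The weights are updated by

$$\eta_{n+2}=\operatorname{proj}_{S_n}\big(\eta_n-n^{-3/2}\nabla\mathcal L_n(\eta_n)\big),\qquad\mathcal L_n(\eta)=\sum_{n^2\le k<(n+1)^2}\Big|\sum_i\eta_i\hat\zeta_i(k)-\zeta^\circ(k)\Big|^2.$$

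The loss $\mathcal L_n$ is known by time $(n+1)^2+\ell_{(n+1)^2}$. This precedes $(n+2)^2-d$ for all $n$ beyond a fixed index, so the update is then causal. Before that index, all weight is put on $i=1$.

*Regret.* Let $\mathbf e_i$ be the $i$th vertex of the simplex. Once $\mathbf e_i\in S_n$, convexity and nonexpansiveness of the projection give

$$\mathcal L_n(\eta_n)-\mathcal L_n(\mathbf e_i)\le\tfrac12n^{3/2}\big(|\eta_n-\mathbf e_i|^2-|\eta_{n+2}-\mathbf e_i|^2\big)+\tfrac12n^{-3/2}|\nabla\mathcal L_n(\eta_n)|^2.$$

Because of the saturations, $\mathcal L_n$ and its gradient are $O(n\log^5n)$. Summing up to $n$ therefore gives $O(n^{3/2}\log^{10}n)=o(n^2)$. Hence $\|\hat\zeta-\zeta^\circ\|_N\le\|\hat\zeta_i-\zeta^\circ\|_N+o(\sqrt N)$, and

$$\|\zeta-\hat\zeta\|_N\le\|\zeta-\hat\zeta_i\|_N+2\|\zeta-\zeta^\circ\|_N+o(\sqrt N).\tag{14}$$

*Closing the loop.* Inequality (11) also holds for the maximum norm on $[0,k]$. Together with (4) and $|\hat\zeta(k)|\le\ell_k$, it gives, for small $\lambda_0$,

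$$\max_{j\le k}|\zeta(j)|\lesssim T_w\log(k+2)+\lambda\ell_k+|x(0)|.$$

Thus $\zeta$, $p$ and $v$ are $O((1+T_w)\ell_k)$, and $|\zeta(k)|\le\ell_k$ for all $k\ge k_0$, where $k_0=e^{O(1+T_w)}$. For such $k$, saturation does not increase the distance to $\zeta(k)$. By (7),

$$|\zeta(k)-\hat\zeta_i(k)|\le|(\zeta-Q^iv)(k)|,\qquad|\zeta(k)-\zeta^\circ(k)|\le|(H'p)(k)|+(1+T_w)\,o(1).$$

Also $\|H'p\|_N\lesssim\lambda\|q\|_N+O((1+T_w)\ell_N)$. The times $k<k_0$ contribute $e^{O(1+T_w)}$ to (14). So $\|\zeta-\hat\zeta\|_N$ obeys the bound (12) for $Q=Q^i$, up to the remainder in (13). Conclude as in Proposition 1. $\square$

## 5 Limits of disturbance attenuation

### 5.1 The optimal error

**Proposition 3.** Under Assumptions 1 and 2, there is $c_0$, depending only on the plant and $d$, such that

$$s(\sigma)\ge c_0\sigma/\lambda\quad\Longrightarrow\quad J^*(\lambda,\mu)\gtrsim s(\sigma).$$

**Proof.** See Appendix A. $\square$

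**Theorem 1.** Under Assumptions 1 and 2, there are $c\ge1$ and $\lambda_0>0$, depending only on the plant and $d$, such that for every $\mu$ and every $\lambda\in(0,\lambda_0]$,

$$c^{-1}\Lambda_f(\lambda/c)\ \le\ J^*(\lambda,\mu)\ \le\ J^*_{\rm LTI}(\lambda,\mu)\ \le\ c\,\Lambda_f(c\lambda).\tag{15}$$

Moreover, the single controller $\mathcal K^\circ$ satisfies $J(\mathcal K^\circ,\lambda,\mu)\le c\,\Lambda_f(c\lambda)$ for all these $\lambda$ and $\mu$.

**Proof.** If $s(\lambda t/c_0)\ge t$, then Proposition 3 with $\sigma=\lambda t/c_0$ gives $J^*\gtrsim t$. Hence $J^*\gtrsim\Lambda_f(\lambda/c_0)$.

For the upper bounds, let $c_2$ be large and $\lambda_0\le1/c_2$. Take $t>\Lambda_f(c_2\lambda)$ and $\sigma=c_2\lambda t$, so that $s(\sigma)<t$ and $\sigma\le t$. Lemma 2 provides $Q$ with

$$\lambda(1+\|Q\|_\infty)\lesssim1/c_2,\qquad\|P_w-QG_w\|_\mu\lesssim t.$$

For $c_2$ large enough, Propositions 1 and 2 apply to this $Q$. The Gaussian tail bound and a union bound show that $T_w$ has all exponential moments, so the remainder in (13) is negligible in mean square. Finally,

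$$\tfrac1N\mathbb E\|(P_w-QG_w)w\|_N^2\to\|P_w-QG_w\|_\mu^2.\tag{16}$$

Both controllers therefore have $J\lesssim t$. Let $t$ decrease to $\Lambda_f(c_2\lambda)$, and use the monotonicity of $\Lambda_f$ to choose a common constant $c$. $\square$

**Corollary 1.** Under the hypotheses of Theorem 1, $J^*(\lambda,\mu)=0$ if and only if $\mu$ is singular. In that case $J(\mathcal K^\circ,\lambda,\mu)=0$.

**Proof.** If $f=0$, then $s(\sigma)\lesssim\sigma$, so $\Lambda_f(c\lambda)=0$ for small $\lambda_0$. If $f\ne0$ on a set of positive measure, item 4 of Lemma 1 gives $s(\sigma)/\sigma\to\infty$ as $\sigma\to0$. Hence $\Lambda_f(\lambda/c)>0$. $\square$

**Remark 1.** Let $w$ be a bounded deterministic sequence whose averages $\frac1N\sum_{j<N}w(j+k)w(j)^\top$ tend to $\int z^{-k}d\mu$ for every $k$. Then (16) holds without the expectation, and so do the upper bounds. In particular, $\mathcal K^\circ$ gives $\frac1N\|x\|_N^2\to0$ for every almost periodic disturbance, even one with infinitely many unknown frequencies.

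### 5.2 Band-limited disturbances

Let $w$ and $y$ be scalar. Let $z_i$ be the zeros of $z^dG_w(z)$ in the open disc, with multiplicities $n_i$. One of them is the origin, whose multiplicity is $d$ plus the relative degree of $(A,B,C,D_w)$. The others are the reciprocals of the non-minimum-phase zeros of that system. The harmonic measure of $\mathcal B=\{f>0\}$ at $z_i$ is

$$\alpha_i=\int_{\mathcal B}\frac{1-|z_i|^2}{|z-z_i|^2}\,dm(z).$$

**Theorem 2.** Let Assumptions 1 and 2 hold, with $w$ and $y$ scalar and $m(\mathcal B)>0$. Then, as $\lambda\to0$,

$$J^*(\lambda,\mu)=\lambda^{1/\alpha-1+o(1)},\qquad\alpha=\max_i\alpha_i.$$

Suppose further that $\mathcal B=\{e^{\mathrm i\theta}:|\theta|\le\beta\}$ with $0<\beta<\pi$, and that $f$ lies between two positive constants on $\mathcal B$. Then, with constants that also depend on $f$,

$$J^*(\lambda,\mu)\asymp\max_i\ \lambda^{1/\alpha_i-1}\Big(\log\frac1\lambda\Big)^{(n_i-1)/\alpha_i}.\tag{17}$$

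**Proof.** Here $H=P_w/G_w$, and the last entry of $P_w$ is $1$. So the map $g\mapsto\sum_{i<d}(Hg)_iz^i$ annihilates $g\in\mathcal H^2$ exactly when $g$ vanishes to order at least $n_i$ at each $z_i$. Two seminorms with the same kernel of finite codimension are equivalent. Hence

$$\|R\|_2\asymp\sum_i\sum_{j<n_i}|\Phi^{(j)}(z_i)|.\tag{18}$$

On the circle, $|\Phi|^2\asymp f+\sigma^2$. By dominated convergence, $\log|\Phi|-1_{\mathcal B^c}\log\sigma$ has $L^1$ norm $o(\log\frac1\sigma)$. Under the further hypotheses this norm is $O(1)$. Since $\Phi$ is outer,

$$\Phi(z)=\pm\,\sigma^{1-\omega(z)}e^{\varphi_\sigma(z)},\qquad\omega(z)=\int_{\mathcal B}\frac{\tau+z}{\tau-z}\,dm(\tau).$$

In the two cases, $\varphi_\sigma$ and its derivatives are respectively $o(\log\frac1\sigma)$ and $O(1)$, locally uniformly in the disc. Note that $\operatorname{Re}\omega(z_i)=\alpha_i$. In the general case, (18) and Lemma 1 thus give $s(\sigma)/\sigma=\sigma^{-\alpha+o(1)}$.

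For the arc,

$$\omega'(z)=\frac{2\sin\beta}{\pi(1-2z\cos\beta+z^2)}\neq0.$$

So the $j$th derivative of $\sigma^{1-\omega}$ at $z_i$ has the exact order $\sigma^{1-\alpha_i}(\log\frac1\sigma)^j$. By Leibniz's rule, the factor $e^{\varphi_\sigma}$ changes (18) by at most a constant factor in either direction. Therefore

$$s(\sigma)/\sigma\asymp\max_i\ \sigma^{-\alpha_i}\big(\log\tfrac1\sigma\big)^{n_i-1}.$$

By (9), $\lambda\Lambda_f(\lambda)$ is the supremum of those $\sigma$ for which $s(\sigma)/\sigma\ge1/\lambda$. Inverting the two estimates and applying (15) proves both claims. $\square$

### 5.3 Discussion

We return to the order of the Newton series. Let $\Delta$ be the forward difference. Consider guarantees of the form

$$J(\mathcal K,\lambda,\mu)\le\gamma\,\|\Delta^{r+1}w(0)\|\quad\text{for all }\mu.\tag{19}$$

**Corollary 2.** Under Assumptions 1 and 2, there is $c_3>1$, depending only on the plant and $d$, with the following property. If any controller satisfies (19), and $r+1\ge\ell:=m_y\log(c_3/\lambda)$, then

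$$\gamma\gtrsim\frac1\lambda\Big(\frac{r+1}{\pi\ell}\Big)^{r+1}.$$

**Proof.** Put $n=r+1$, $\beta=\pi\ell/n$ and $\sigma=\beta^{-n}$. Let one component of $w$ have density $\min(T,|\theta|^{-2n})$ at $e^{\mathrm i\theta}$, and let the others vanish. Then $\|\Delta^nw(0)\|\le1$. For large $T$,

$$\frac12\int\log(1+\sigma^{-2}\operatorname{tr}f)\,dm\ge\frac n\pi\int_0^\beta\log\frac\beta\theta\,d\theta=\ell.$$

Item 4 of Lemma 1 gives $s(\sigma)\gtrsim c_3\sigma/\lambda$. For large $c_3$, Proposition 3 yields $\gamma\gtrsim\sigma/\lambda$. $\square$

For a nonconstant sinusoid, $\Delta^{r+1}w$ decreases at most exponentially in $r$. So at any fixed $\lambda\in(0,\lambda_0]$, the bound (19) diverges as $r\to\infty$, however the observer is designed.

## 6 Example

Consider a plant with an uncertain actuator gain:

$$A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad B=E=\begin{bmatrix}1\\0\end{bmatrix},\quad C=[1\ \ {-a}],\quad D_w=0,\quad F_A=0,\quad F_B=1.$$

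Assumption 1 holds when $|a|\ne1$, and $L=0$ gives $G_w=z(1-az)$. Let the spectrum be flat on $|\theta|\le\pi/3$ and zero elsewhere, so that the disturbance is perfectly predictable from its own past. At a real point $z_i$,

$$\alpha_i=\frac2\pi\arctan\Big(\frac{1+z_i}{1-z_i}\tan\frac\pi6\Big).$$

This equals $1/3$ at the origin and $2/3$ at $z_i=1/2$. By (17),

$$J^*\asymp\lambda^2\big(\log\tfrac1\lambda\big)^{3d}\quad\text{if }a=\tfrac12,\qquad\qquad J^*\asymp\lambda^{1/2}\quad\text{if }a=2.$$

In the first case, each sample of delay costs three powers of the logarithm. In the second, the delay affects only the constants. The Bode-type bound in item 4 of Lemma 1 gives $\lambda^2$ for both plants, so it misses both effects.

## 7 Conclusions

For plants satisfying Assumption 1 and small time-varying uncertainties, robust rejection of stationary Gaussian disturbances reduces, up to constants, to the fixed point (9). Nonlinear control can improve only those constants, and ignorance of the spectrum and of $\lambda$ costs only constants. Exact rejection survives the uncertainties precisely for singular spectra.

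The results concern asymptotic mean-square performance, and the constants were not optimized. The controller $\mathcal K^\circ$ uses growing memory, and no useful bound on its transient is claimed.

## References

Agarwal, N., Bullins, B., Hazan, E., Kakade, S., & Singh, K. (2019). Online control with adversarial disturbances. *Proc. ICML*.

Artstein, Z. (1982). Linear systems with delayed controls: A reduction. *IEEE Trans. Automat. Control*, 27, 869–879.

Basturk, H. I., & Krstic, M. (2015). Adaptive sinusoidal disturbance cancellation for unknown LTI systems despite input delay. *Automatica*, 58, 131–138.

Castillo, A., & García, P. (2021). Predicting the future state of disturbed LTI systems: A solution based on high-order observers. *Automatica*, 124.

De Koning, W. L. (1992). Compensatability and optimal compensation of systems with white parameters. *IEEE Trans. Automat. Control*, 37, 579–588.

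Ding, J., Peres, Y., Ranade, G., & Zhai, A. (2016). When multiplicative noise stymies control. arXiv:1612.03239.

Doyle, J. C., & Stein, G. (1979). Robustness with observers. *IEEE Trans. Automat. Control*, 24, 607–611.

Fang, S., & Zhu, Q. (2020). Fundamental limits of controlled stochastic dynamical systems: An information-theoretic approach. arXiv:2012.12174.

Freudenberg, J. S., & Looze, D. P. (1985). Right half plane poles and zeros and design tradeoffs in feedback systems. *IEEE Trans. Automat. Control*, 30, 555–565.

Garnett, J. B. (1981). *Bounded Analytic Functions*. Academic Press.

Jafari, S., & Ioannou, P. A. (2016). Robust adaptive attenuation of unknown periodic disturbances in uncertain multi-input multi-output systems. *Automatica*, 70, 32–42.

Léchappé, V., Moulay, E., Plestan, F., Glumineau, A., & Chriette, A. (2015). New predictive scheme for the control of LTI systems with input delay and unknown disturbances. *Automatica*, 52, 179–184.

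Li, B., & Weiss, G. (2026). Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise. arXiv:2611.12768.

Lima, T. A., Viana, V. V., Torrico, B. C., Nogueira, F. G., & Madeira, D. de S. (2021). Newton-series-based observer-predictor control for disturbed input-delayed discrete-time systems. arXiv:2107.02004.

Martins, N. C., Dahleh, M. A., & Doyle, J. C. (2007). Fundamental limitations of disturbance attenuation in the presence of side information. *IEEE Trans. Automat. Control*, 52, 56–66.

Pfister, C.-E. (1981). On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.*, 79, 181–188.

Shamma, J. S. (1991). Performance limitations in sensitivity reduction for nonlinear plants. *Systems Control Lett.*, 17, 43–47.

Smith, O. J. M. (1957). Closer control of loops with dead time. *Chem. Eng. Progress*, 53, 217–219.

Wiener, N., & Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. *Acta Math.*, 98, 111–150.

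Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proc. ICML*.

## Appendix A. Proof of Proposition 3

Write $s=s(\sigma)$. We show that $|q(k)|$ is rarely much smaller than $s$. To do so, we shift the unknown data in a direction that moves $q(k)$ and that the controller cannot see in time. Earlier small values of $q$ obstruct such shifts, so all scales are estimated together.

Parameters $\varepsilon\in(0,1)$, $W\ge1$ and $c_0$ are chosen at the end. Implied constants do not depend on them, provided $c_0$ exceeds a fixed threshold.

### A.1 A random uncertainty

Write $w$ as a sum of independent Gaussian processes with spectral measures $f\,dm$ and $\mu_s$. Condition on the second process and on the controller's seed. The second process adds known offsets to $v$ and $\zeta$, which can be absorbed in the maps $\chi_k$ of (6). Our estimates will be uniform in these maps, so we may assume $\mu_s=0$.

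Let $x(0)=\xi(0)$ be Gaussian and independent of $w$, with the law that $\xi(0)$ has in the reference model. Independently, draw i.i.d. matrices

$$\Omega(j)=e^{-W(1+U_j)}\,\Xi_j.$$

Here $U_j$ has density $\Pi_U(u)\propto(1-u^2)^2$ on $(-1,1)$. The matrix $\Xi_j$ is the upper left $l_1\times l_2$ block of an independent Haar orthogonal matrix of order $l_1+l_2+6$.

We have $f\ne0$, since otherwise $s\lesssim\sigma$. So $w(k)$ is not a linear function of $w(0),\dots,w(k-1)$. Indeed, such a relation would give $T(z)f=0$ almost everywhere for a matrix polynomial with $T(0)=I$, forcing $f=0$.

Given $x(0)$, $\Omega$ and the earlier values of $w$, the vector $q(k)$ equals $F_Bw(k)$ plus a constant. Since $F_B$ is injective, $\mathbb P(|q(k)|<\theta)\le C_k\theta$ for some $C_k$ that does not depend on the maps $\chi_j$. Thus $q(k)\ne0$ almost surely, and for each $N$,

$$M=\sup_{\theta>0}\ \theta^{-1/2}\sum_{k<N}\mathbb P(|q(k)|<\theta)<\infty.$$

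The indices $k<d$ contribute at most a constant $M_0$, independent of $N$ and of the maps $\chi_j$.

Let $\phi(r)=\min(r^2,r^{1/4})$. Integrating over level sets gives, for $t>0$,

$$\sum_{j<N}\mathbb E\,\phi\big(t/|q(j)|\big)\le Mt^{1/2}\int_0^\infty\phi'(r)r^{-1/2}dr\le3Mt^{1/2}.\tag{A.1}$$

Finally, write

$$p(j)=a_jV_j,\qquad a_j=\lambda|q(j)|e^{-W(1+U_j)},\qquad V_j=\Xi_jq(j)/|q(j)|.$$

By rotation invariance, $V_j$ has density $\Pi_V(V)\propto(1-|V|^2)^{2+l_2/2}$ on the unit ball. The variables $U_j$ and $V_j$ are independent of each other, and jointly independent of $x(0)$, $w$ and the earlier uncertainties.

### A.2 Directions hidden from the controller

Fix $\theta>0$ and put

$$a_*=\lambda e^{-2W}\varepsilon\theta,\qquad\kappa_j=a_*/a_j\le\varepsilon\theta/|q(j)|.\tag{A.2}$$

In this subsection the $a_j$ are treated as fixed numbers, and all random variables belong to the reference model. For such variables write $Y[h]=\mathbb E(Yh)$.

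Since $s\ge c_0\sigma$, Lemma 1 gives $\|FR\|_2\asymp s$ and $|R_i|\lesssim\rho^{|i|}s$. So there is $i_0<d$, with $|i_0|\lesssim1$, such that some column of $FR_{i_0}$ has norm $\gtrsim s$. Let $h_k^0$ be the corresponding component of $\nu(k-i_0)$. By (7),

$$|F\zeta(k)[h_k^0]|\ge2c_4s$$

for some $c_4>0$ depending only on the plant and $d$.

Enlarge the model by independent standard Gaussian vectors $n_j$, and define

$$\psi(j)=\sigma^{-1}\operatorname{col}\big(p(j),(FH'p)(j)\big),\qquad o_j=\kappa_j\psi(j)+n_j.$$

Note that $\|\psi(j)\|\lesssim1$. Let $\mathcal M_k$ be the span of $\mathcal N_{k-d}$ and the components of $o_0,\dots,o_{k-1}$. Let $h_k$ be the residual of $h_k^0$ after projection on $\mathcal M_k$.

Then $\|h_k\|\le1$ and $h_k\perp\mathcal N_{k-d}$. Also, $h_k$ depends only on $a_0,\dots,a_{k-1}$, and does so continuously. Call $k$ *good* if $|F\zeta(k)[h_k]|\ge c_4s$. We claim that

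$$\sum_{k>j}|\psi(j)[h_k]|^2\lesssim\min(1,\kappa_j^{-2}),\tag{A.3}$$

$$|F\zeta(j)[h_k]|\lesssim\rho^{k-j}s+\sigma|\psi(j)[h_k]|\qquad(j\le k),\tag{A.4}$$

$$\#\{k<N:\ k\text{ is not good}\}\lesssim\sum_{j<N}\log(1+\kappa_j^2).\tag{A.5}$$

For (A.3), observe that $h_k\in\mathcal M_{k+d-i_0}$ and $h_k\perp\mathcal M_k$. So the $h_k$ split into $d-i_0$ orthogonal families, and Bessel's inequality gives $\sum_k|Y[h_k]|^2\lesssim\|Y\|^2$. Apply this to $\psi(j)$ and to $n_j$, noting that $\kappa_j\psi(j)[h_k]=-n_j[h_k]$ for $k>j$.

For (A.4), expand $\zeta=H\Phi\nu+H'p$. The term in $\nu(j-i)$ contributes only if $i<d-(k-j)$, and its coefficient is then $R_i$. Summing the bounds on $|R_i|$ gives the claim.

For (A.5), the difference $h_k^0-h_k$ is orthogonal to $\mathcal N_{k-d}$. Therefore

$$|F\zeta(k)[h_k^0-h_k]|\lesssim s\|h_k^0-h_k\|=s(1-\|h_k\|^2)^{1/2}.$$

Hence $\log\|h_k\|^{-2}\gtrsim1$ whenever $k$ is not good. Let $o=(o_j)_{j<N}$, $\Sigma_t=\operatorname{Cov}(o\mid\mathcal N_t)$ and $t=k-i_0$. The space $\mathcal M_k$ lies in the span of $\mathcal N_{t-1}$ and $o$. In terms of Gaussian mutual information, it follows that

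$$\log\|h_k\|^{-2}\le2\,\mathrm I(h_k^0;o\mid\mathcal N_{t-1})\le2\,\mathrm I(\nu(t);o\mid\mathcal N_{t-1})=\log\det\Sigma_{t-1}-\log\det\Sigma_t.$$

The sum over $k$ telescopes, and $I\preceq\Sigma_t\preceq\operatorname{Cov}(o)$. Hadamard's inequality for $\det\operatorname{Cov}(o)$ proves (A.5).

### A.3 Shifting the closed loop

Return to the closed loop and fix $d\le k<N$. Express $\xi(0)$ and $(w(0),\dots,w(k))$ as linear functions of standard Gaussian vectors $g_1$ and $g_2$, respectively. The same representations hold in the reference model, where $g_1$ and $g_2$ may be correlated. Put

$$g=(g_1,g_2),\qquad X=(g,p(0),\dots,p(k-1)),\qquad a=(a_0,\dots,a_{k-1}).$$

By (4)–(6), the vectors $q(0),\dots,q(k)$ are functions of $X$ alone. Successive conditioning shows that $(X,a)$ has the density

$$\Pi(X,a)=Z(a)\,e^{-|g|^2/2}\prod_{j<k}\Pi_U\Big(\frac1W\log\frac{\lambda|q(j)|}{a_j}-1\Big)\,\Pi_V\Big(\frac{p(j)}{a_j}\Big),\tag{A.6}$$

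where $Z$ depends only on $a$.

Whether $k$ is good depends only on $a$. If it is, let $h=h_k/|F\zeta(k)[h_k]|$, and compute in the reference model

$$\dot X=\big(g[h],p(0)[h],\dots,p(k-1)[h]\big),\qquad\dot q_j=F\zeta(j)[h].$$

These vectors depend only on $a$. They satisfy $|g[h]|\lesssim1/s$ and $|\dot q_k|=1$.

Replace $X$ by $X+\delta\dot X$. By the linearity of (4), this adds $\delta v(t)[h]$ to $v(t)$. That increment vanishes for every $t\le k-d$, negative times included. So the terms $\chi_j$, $j\le k$, do not change, and

$$q(j)\ \text{ becomes }\ q(j)+\delta\dot q_j,\qquad0\le j\le k.$$

No regularity of the controller is needed for this step.

Let $\delta$ be independent and uniform on $(0,100\theta)$. For each factor $\Psi$ of (A.6), define its *defect* as

$$\min\Big\{1,\ \big[2\log\Psi(X)-\log\Psi(X+\delta\dot X)-\log\Psi(X-\delta\dot X)\big]_+\Big\}.$$

Let $D_k$ be the sum of the defects. If $D_k<1$, then $\Pi(X,a)^2$ is at most $\exp(1)$ times the product of the two shifted densities. Consequently

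$$\Pi(X,a)\le\Pi(X+\delta\dot X,a)+\Pi(X-\delta\dot X,a).$$

Integrate this inequality and translate $X$ for each fixed $a$. We obtain

$$\begin{aligned}\mathbb P\big(k\text{ good},\,D_k<1,\,|q(k)|<\theta\big)&\le\frac1{100\theta}\int_{-100\theta}^{100\theta}\mathbb P\big(k\text{ good},\,|q(k)-t\dot q_k|<\theta\big)\,dt\\&\le\frac1{50}\,\mathbb P\big(|q(k)|<101\theta\big).\end{aligned}\tag{A.7}$$

The last step holds because the admissible $t$ fill an interval of length at most $2\theta$, which is empty unless $|q(k)|<101\theta$. The sum of (A.7) over $k$ is at most $\frac14M\theta^{1/2}$.

### A.4 The cost of the shifts

The Gaussian factor has defect $\min(1,\delta^2|g[h]|^2)\lesssim(\theta/s)^{1/2}$.

Consider next $\Pi_U$ or $\Pi_V$, at a point whose distance from the boundary of the support is $\tau$. Let the two shifts change its argument by $\beta_+$ and $\beta_-$. The defect is then

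$$\lesssim\tau^{-2}\big(|\beta_++\beta_-|+|\beta_+|^2+|\beta_-|^2\big).\tag{A.8}$$

If both $|\beta_\pm|\le\tau/2$, this is Taylor's formula. Otherwise the right side is at least $1/4$, while the defect is at most one.

Put

$$\tau_j=\min(1-|U_j|,\,1-|V_j|),\qquad b_{jk}=\frac{\theta\sigma}{s\,a_j}\,|\psi(j)[h_k]|.$$

The variable $\tau_j$ is independent of $q(j)$, and $\mathbb E\tau_j^{-2}\lesssim1$.

For the $j$th factor $\Pi_V$, we have $\beta_\pm=\pm\delta p(j)[h]/a_j$. Its defect is therefore $\lesssim\tau_j^{-2}b_{jk}^2$.

For the $j$th factor $\Pi_U$, we have

$$\beta_\pm=\frac1W\log\frac{|q(j)\pm\delta\dot q_j|}{|q(j)|}.$$

Let $r=100\theta|\dot q_j|/|q(j)|$. There are two cases.

- If $r\le\frac12$, then $|\beta_\pm|\lesssim r/W$ and $|\beta_++\beta_-|\lesssim r^2/W$.
- If $r>\frac12$, then $W|\beta_\pm|\le\big|\log|1-t|\big|+\log(1+t)$, where $t=\delta|\dot q_j|/|q(j)|$ is uniform on $(0,r)$. The first two moments of this bound are $\lesssim\log^2(2+r)\lesssim\phi(r)$.

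In both cases, the average of (A.8) over $\delta$ is $\lesssim\tau_j^{-2}\phi(r)/W$. By (A.4) and $a_j\le|q(j)|$, we have $r\lesssim\theta\rho^{k-j}/|q(j)|+b_{jk}$. Also $\phi(r_1+r_2)\le4\phi(r_1)+4r_2^2$. Hence, for good $k$,

$$\mathbb E_\delta D_k\lesssim\Big(\frac\theta s\Big)^{1/2}+\sum_{j<k}\tau_j^{-2}\Big[\frac1W\,\phi\Big(\frac{\theta\rho^{k-j}}{|q(j)|}\Big)+b_{jk}^2\Big].$$

By (A.2), (A.3) and the hypothesis $\sigma/(s\lambda)\le1/c_0$,

$$\sum_{k>j}b_{jk}^2\lesssim\frac{\theta^2\sigma^2}{s^2a_*^2}\min(\kappa_j^2,1)\le\frac{e^{4W}}{c_0^2\varepsilon^2}\,\phi\Big(\frac{\varepsilon\theta}{|q(j)|}\Big).$$

Now use Markov's inequality, the independence of $\tau_j$ and $q(j)$, and (A.1). They give

$$\sum_{d\le k<N}\mathbb P(k\text{ good},\,D_k\ge1)\lesssim N\Big(\frac\theta s\Big)^{1/2}+\Big(\frac1W+\frac{e^{4W}}{c_0^2\varepsilon^{3/2}}\Big)M\theta^{1/2}.\tag{A.9}$$

### A.5 Conclusion

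Since $\log(1+r^2)\lesssim\phi(r)$, inequalities (A.5), (A.2) and (A.1) show that the expected number of indices that are not good is $\lesssim\varepsilon^{1/2}M\theta^{1/2}$. Add this to (A.7), (A.9) and the contribution of $k<d$. Dividing by $\theta^{1/2}$ and taking the supremum over $\theta$ gives

$$M\le\Big[\frac14+c_5\Big(\varepsilon^{1/2}+\frac1W+\frac{e^{4W}}{c_0^2\varepsilon^{3/2}}\Big)\Big]M+c_5Ns^{-1/2}+M_0,$$

where $c_5$ depends only on the plant and $d$.

Choose $\varepsilon$ small, then $W$ large, and then $c_0$ large, so that the bracket is at most $\frac12$. Since $M$ is finite, $M\le2c_5Ns^{-1/2}+2M_0$. For $\theta=s/(4c_5)^2$, this yields

$$\liminf_{N\to\infty}\frac1N\sum_{k<N}\mathbb P(|q(k)|\ge\theta)\ge\frac12.$$

The bound on $M$ is uniform in the maps $\chi_k$. So this inequality persists after averaging over the singular part of $w$ and over the seed.

The same time averages, conditioned on $(x(0),\Omega)$, lie in $[0,1]$. By the reverse Fatou lemma, their upper limit is at least $\frac12$ for some deterministic pair $(x(0),\Omega)$. For that pair,

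$$\limsup_{N\to\infty}\frac1N\mathbb E\|q\|_N^2\ge\frac{\theta^2}2.$$

Finally, $Be(k)=x(k+1)-Ax(k)-Ep(k)$, and $B$ is injective. For small $\lambda_0$ this gives $|q(k)|\lesssim|x(k)|+|x(k+1)|$. Therefore $J(\mathcal K,\lambda,\mu)\gtrsim s$ for every controller $\mathcal K$. $\square$
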